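# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR SIMULTANEOUS M-SMOOTHERS OF REGRESSION AND SCALE

Claude

*Autonomous unpublished manuscript*

Let $(X_i,Y_i)$ be independent copies of a random vector with conditional distribution $F(y|x)=F_0((y-m(x))/\sigma(x))$, where $F_0$ is continuous, symmetric and has $0$ in its support. Härdle and Tsybakov (1988) proved that kernel $M$-estimates of $(m(x),\sigma(x))$, based on bounded scores of Huber's type, exist and are consistent at a fixed point $x$. They also proved asymptotic normality for Lipschitz, directionally differentiable curves and bandwidths of order at most $n^{-1/(d+2)}$. We give a short, self-contained proof of both theorems. It rests on the weak convergence of one weighted empirical measure and on an exact identity that separates noise from bias. No uniform convergence lemma and no outside result on $M$-estimation is needed. One of the original conditions on the scores is dropped, and finitely many corners are allowed in the normality theorem.

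*AMS subject classification.* 62G05, 62G35.

*Key words and phrases.* Kernel $M$-smoother, joint estimation of location and scale, weak convergence, Skorokhod representation, asymptotic bias.

**1. Introduction.** Consider independent, identically distributed observations $(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$, and fix $x\in\mathbb R^d$. Suppose that for $z$ near $x$ the conditional distribution function of $Y_1$ given $X_1=z$ is
$$F(y|z)=F_0\big((y-m(z))/\sigma(z)\big).$$
The error distribution $F_0$, the regression curve $m$ and the scale curve $\sigma$ are unknown. Given two score functions $\psi$ and $\chi$, put for $t\in\mathbb R$ and $s>0$
$$T_1(t,s)=\int\psi\Big(\frac{y-t}{s}\Big)dF(y|x),\qquad T_2(t,s)=\int\chi\Big(\frac{y-t}{s}\Big)dF(y|x).\tag{1.1}$$
A kernel $K$ and a bandwidth $h=h_n$ determine the weights
$$W_{ni}=\frac{K((X_i-x)/h)}{\sum_{j=1}^nK((X_j-x)/h)}$$
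and the sample versions
$$T_{1n}(t,s)=\sum_{i=1}^nW_{ni}\,\psi\Big(\frac{Y_i-t}{s}\Big),\qquad T_{2n}(t,s)=\sum_{i=1}^nW_{ni}\,\chi\Big(\frac{Y_i-t}{s}\Big).\tag{1.2}$$
The estimate $(m_n,\sigma_n)$ of $(m(x),\sigma(x))$ is any measurable choice of a simultaneous zero of (1.2). It is defined arbitrarily if there is no zero, which by convention includes the case where the denominator of the weights vanishes. The standard example is Huber's pair
$$\psi(u)=\max\{-k,\min\{k,u\}\},\qquad \chi(u)=\min\{c^2,u^2\}-\gamma,\tag{1.3}$$
with $k,c>0$ and $\gamma$ chosen so that $\int\chi\,dF_0=0$.

These estimates are due to Härdle and Tsybakov (1988), cited below as HT, and so are Theorems 1 and 2, apart from a slight weakening of the assumptions. The proof in HT takes existence of the estimates and a priori bounds on $\sigma_n$ from Maronna (1976). It then develops three lemmas on uniform convergence and localizes $m_n$ and $\sigma_n$ in turn. Normality is obtained by expanding about the true parameter. This leaves an uncentred sum, whose mean requires a further expansion for each score.

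Related estimates have been studied since. Boente and Fraiman (1989, 1990) treat kernel $M$-smoothers with a preliminary scale estimate, and Welsh (1996) treats local polynomial estimates of regression and spread. Fasano, Maronna, Sued and Yohai (2012) linearize general $M$-functionals along weakly convergent sequences. Their linearization theorem presupposes weak continuity of the functional and does not address smoothing bias. We know of no later proof of the two theorems of HT in their stated generality.

Two choices shorten the argument.

First, we write a standardized residual as $a+bu$ and allow $b=0$. The limiting equations still have only one solution on this closed half-plane. Hence the only way consistency could fail is that $(a,b)$ escapes to infinity, and then the scale equation would read $0=\chi(\infty)$. This removes the need for separate bounds on the two estimates.

Second, we expand each residual about its own error $U_i=(Y_i-m(X_i))/\sigma(X_i)$. The result is the exact identity (5.1), in which the noise term has mean zero. The other terms are integrals against the joint weighted empirical measure of the rescaled design points and the errors. Their limits, including the bias, follow by bounded convergence.

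Several ingredients are classical. Deducing consistency from weak continuity goes back to Hampel (1971), and it underlies the work of Boente and Fraiman and of Fasano et al. Almost sure representations are a familiar tool in the delta method [Gill (1989)]. Local empirical measures are studied by Einmahl and Mason (1997), and the coordinates $(t/s,1/s)$ are well known in likelihood theory [Pratt (1981)]. Lemma 3 is a variant of the elimination argument, with a bound on point masses, in Huber [(1981), Section 6.4]. The step of solving first for the scale also appears in Maronna (1976) and HT.

**2. Simultaneous $M$-smoothing of regression and scale.** We keep the numbering of the conditions in HT. Their condition (A4), that $\psi(t)/t$ and $(\chi(t)-\chi(0))/t^2$ be continuous and nonincreasing for $t\ge0$, is not needed and is omitted.

- (A1) $F_0$ is continuous and symmetric, gives positive mass to every neighborhood of $0$, and satisfies $\int\chi\,dF_0=0$.
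- (A2) $\psi$ is odd, bounded, continuous and nondecreasing.
- (A3) $\chi$ is even, bounded and continuous. On $[0,\infty)$ it is nondecreasing, and it increases strictly as long as it is below $\chi(\infty)$.
- (A5) For some $t_0>0$ we have $\chi(t_0)>0$ and $\psi>0$ on $(0,t_0]$.
- (A6) $K\ge0$ is bounded, has bounded support, and $\int K>0$.
- (A7) $h\to0$, and either (a) $nh^d\to\infty$ or (b) $nh^d/\log n\to\infty$.
- (A8) Near $x$, the density $f$ of $X_1$ is continuous and positive.
- (A9) Near $x$, the curves $m$ and $\sigma$ are continuous, and $\sigma(x)>0$.

**THEOREM 1.** *Assume (A1)–(A3) and (A5)–(A9).*

(i) *The only simultaneous zero of (1.1) is $(m(x),\sigma(x))$.*

(ii) *Under (A7a), the probability that (1.2) has a simultaneous zero tends to $1$. Under (A7b), almost surely there is one for all large $n$.*

(iii) *For every choice of zeros, $(m_n,\sigma_n)\to(m(x),\sigma(x))$, in probability under (A7a) and almost surely under (A7b).*

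For the limit distribution we use the column vectors $\Psi=(\psi,\chi)^\top$, $\vartheta(z)=(m(z),\sigma(z))^\top$ and $\vartheta_n=(m_n,\sigma_n)^\top$, and four more conditions.

- (A10) Outside a finite set, $\Psi$ is continuously differentiable and $(1+|u|)\,|\Psi'(u)|$ is bounded. On that set we put $\Psi'=0$.
- (A11) The numbers $\varphi_0=\int\psi'\,dF_0$ and $\kappa_0=\int u\chi'(u)\,dF_0(u)$ are positive.
- (A12) $\vartheta$ is Lipschitz near $x$, and $\vartheta'(x;v)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}(\vartheta(x+\varepsilon v)-\vartheta(x))$ exists for every $v\in\mathbb R^d$.
- (A13) $hn^{1/(d+2)}\to\beta\in[0,\infty)$.

In HT the exceptional set in (A10) is required to be empty. The present form also covers the scores (1.3). Put $\varphi_2=\int\psi^2dF_0$ and $\kappa_2=\int\chi^2dF_0$, and define
$$D=\frac{\int\vartheta'(x;v)K(v)\,dv}{\int K},\qquad 
\Sigma=\frac{\sigma^2(x)\int K^2}{f(x)(\int K)^2}\begin{pmatrix}\varphi_2/\varphi_0^2&0\\0&\kappa_2/\kappa_0^2\end{pmatrix}.$$

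**THEOREM 2.** *Assume (A1)–(A3) and (A5)–(A13). Then*
$$\sqrt{nh^d}\,\big(\vartheta_n-\vartheta(x)\big)\to_{\mathcal D}\mathcal N\big(\beta^{d/2+1}D,\ \Sigma\big).$$

Since $\sqrt{nh^d}/n^{1/(d+2)}\to\beta^{d/2}$, this has the following consequence.

**COROLLARY 1.** *If in addition $\beta>0$, then $n^{1/(d+2)}(\vartheta_n-\vartheta(x))\to_{\mathcal D}\mathcal N(\beta D,\beta^{-d}\Sigma)$.*

**3. Preliminary lemmas.** We use three textbook results.

*Bernstein's inequality* [van der Vaart and Wellner (1996), Lemma 2.2.9]. If $\zeta_1,\dots,\zeta_n$ are independent and centred, $|\zeta_i|\le M$ and $\sum\operatorname{var}\zeta_i\le\rho$, then $P\{|\sum\zeta_i|>\varepsilon\}\le2\exp\{-\varepsilon^2/(2\rho+2M\varepsilon/3)\}$.

*Skorokhod's representation* [Billingsley (1995), Theorem 29.6]. If laws $\mu_n$ on a Euclidean space converge weakly to $\mu$, then some probability space carries random vectors with laws $\mu_n$ that converge almost surely to one with law $\mu$.

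*Lindeberg's theorem, bounded case* [van der Vaart (1998), Proposition 2.27]. Consider a triangular array of centred random vectors, independent within rows and bounded by constants tending to $0$. If the covariance matrices of the row sums converge to $\Gamma$, then the row sums converge in law to $\mathcal N(0,\Gamma)$.

Choose a ball $N$ about $x$ on which the model holds, $\sigma$ is positive and $f$ is bounded. We consider only $n$ so large that $x+h\operatorname{supp}K\subset N$. Put $U_i=(Y_i-m(X_i))/\sigma(X_i)$ if $X_i\in N$, and $U_i=0$ otherwise. Given $X_i=z\in N$, the law of $U_i$ is $F_0$. Define
$$V_{ni}=\frac{X_i-x}{h},\qquad f_n=\frac1{nh^d}\sum_{i=1}^nK(V_{ni}),\qquad \mu_n=\sum_{i=1}^nW_{ni}\,\delta_{(V_{ni},U_i)}.$$
Let $\mu$ be the law of an independent pair $(V,U)$, where $V$ has density $K/\int K$ and $U$ has law $F_0$.

Call a subsequence $(n_k)$ *admissible* if $n_kh_{n_k}^d/\log k\to\infty$. Under (A7b) the whole sequence is admissible. Under (A7a) every subsequence contains an admissible one. So a sequence of random variables that converges almost surely to the same limit along each admissible subsequence converges almost surely under (A7b) and in probability under (A7a). We call this the *subsequence principle*.

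**LEMMA 1.** *Assume (A6)–(A9). Along any admissible subsequence, almost surely, $f_n\to f(x)\int K$ and $\mu_n\to\mu$ weakly.*

PROOF. For a bounded Borel function $g$, let $S_n(g)=(nh^d)^{-1}\sum_iK(V_{ni})g(V_{ni},U_i)$. A change of variables gives
$$ES_n(g)=\iint K(v)g(v,u)f(x+hv)\,dv\,dF_0(u)\to f(x)\int K\cdot\int g\,d\mu.\tag{3.1}$$
The summands of $S_n(g)$ are bounded by $O(1/(nh^d))$. By (3.1) applied to $Kg^2$, the sum of their variances is also $O(1/(nh^d))$. Bernstein's inequality gives
$$P\{|S_n(g)-ES_n(g)|>\varepsilon\}\le2e^{-Cnh^d},\qquad C=C(g,\varepsilon)>0.$$
This is summable along an admissible subsequence, so by the Borel–Cantelli lemma $S_n(g)$ converges almost surely to the limit in (3.1). Take for $g$ the constant $1$ and the indicators of the countably many lower orthants with rational vertex. Since $f_n=S_n(1)$ and $\int g\,d\mu_n=S_n(g)/S_n(1)$, both claims follow. □

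**LEMMA 2.** *Assume (A1)–(A3) and (A5). Then $\chi(0)<0<\chi(\infty)$. For $a\in\mathbb R$ and $b\ge0$, we have $E\Psi(a+bU)=0$ if and only if $(a,b)=(0,1)$.*

PROOF. By (A1), the event $\{0<|U|<\varepsilon\}$ has positive probability for each $\varepsilon>0$.

Let $a\ne0$. The product $a[\psi(a+bu)-\psi(bu)]$ is nonnegative for all $u$. It is positive for $u$ near $0$, because $a\psi(a)>0$. By symmetry $E\psi(bU)=0$. Thus $E\psi(a+bU)=0$ exactly when $a=0$.

Next, $\chi(0)\le E\chi(U)=0<\chi(t_0)\le\chi(\infty)$, so $\chi$ is strictly increasing on some interval $[0,\eta]$. For $b\ne1$ the product $(b-1)[\chi(bu)-\chi(u)]$ is therefore nonnegative for all $u$ and positive for small $u\ne0$. Hence $E\chi(bU)$ has the sign of $b-1$. The case $b=0$ gives $\chi(0)<0$. □

**LEMMA 3.** *Assume (A1)–(A3) and (A5). Suppose that the $Y_i$ with positive weight are distinct and that $w=\max_iW_{ni}$ satisfies*
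$$w\chi(0)+(1-w)\chi(\infty)>0.\tag{3.2}$$
*Then (1.2) has a simultaneous zero.*

PROOF. Fix $t$. The function $s\mapsto T_{2n}(t,s)$ is continuous and nonincreasing, and it tends to $\chi(0)<0$ as $s\to\infty$. At most one $Y_i$ with positive weight equals $t$, so by (3.2) its limit as $s\downarrow0$ is positive. Hence it has a zero. At any zero it lies below this positive limit, so some term with $W_{ni}>0$ and $Y_i\ne t$ has $\chi((Y_i-t)/s)<\chi(\infty)$. That term is strictly decreasing in $s$ there. The zero $s(t)$ is therefore unique.

For small $\varepsilon>0$, the inequalities $T_{2n}(t',s(t)-\varepsilon)>0>T_{2n}(t',s(t)+\varepsilon)$ hold at $t'=t$, and hence for $t'$ near $t$. So $s(\cdot)$ is continuous. The continuous function $T_{1n}(t,s(t))$ is nonnegative at $t=\min_iY_i$ and nonpositive at $t=\max_iY_i$, so it vanishes somewhere. □

**4. Proof of Theorem 1.** We have $(T_1,T_2)^\top(t,s)=E\Psi(a+bU)$ with $a=(m(x)-t)/s$ and $b=\sigma(x)/s$. Thus (i) follows from Lemma 2.

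Since $F_0$ is continuous, the $Y_i$ with $X_i\in N$ are almost surely distinct. Lemma 1 and the subsequence principle show that
$$\max_iW_{ni}\le\frac{\sup K}{nh^df_n}\to0,$$
in probability under (A7a) and almost surely under (A7b). Now (ii) follows from Lemma 3.

For (iii), work along an admissible subsequence. Fix an outcome for which the conclusions of Lemma 1 hold and zeros exist for all large $n$. Then $\mu_n$, $m_n$ and $\sigma_n$ are nonrandom. By Skorokhod's representation there is an auxiliary space, with expectation $E^*$, on which
$$(V_n^*,U_n^*)\sim\mu_n,\qquad(V^*,U^*)\sim\mu,\qquad(V_n^*,U_n^*)\to(V^*,U^*)\quad\text{a.s.}\tag{4.1}$$
The variable $Y_n^*=m(x+hV_n^*)+\sigma(x+hV_n^*)U_n^*$ has law $\sum_iW_{ni}\delta_{Y_i}$. By (A9), $R_n=(Y_n^*-m(x))/\sigma(x)\to U^*$ almost surely. The estimating equations read
$$E^*\Psi(a_n+b_nR_n)=0,\qquad a_n=\frac{m(x)-m_n}{\sigma_n},\quad b_n=\frac{\sigma(x)}{\sigma_n}.\tag{4.2}$$

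Suppose that $r_n=|a_n|+b_n$ is unbounded. Along a further subsequence, $r_n\to\infty$ and $(a_n,b_n)/r_n\to(a,b)\ne(0,0)$. Since $F_0$ is continuous, $a+bU^*\ne0$ almost surely, and so $|a_n+b_nR_n|\to\infty$ almost surely. Bounded convergence in the second component of (4.2) gives $\chi(\infty)=0$, contrary to Lemma 2.

Thus $(a_n,b_n)$ is bounded. By (4.2) and bounded convergence, each limit point $(a,b)$ satisfies $E^*\Psi(a+bU^*)=0$ and $b\ge0$. By Lemma 2 it equals $(0,1)$. Hence $\sigma_n\to\sigma(x)$ and $m_n\to m(x)$, and the subsequence principle gives (iii). □

**5. Proof of Theorem 2.** We first derive an identity that holds whenever $\vartheta_n$ is a zero of (1.2). Put $\Delta_n(v)=(\vartheta(x+hv)-\vartheta_n)/\sigma_n$, and let $(1,u)$ denote a row vector. For each observation with positive weight,
$$\frac{Y_i-m_n}{\sigma_n}=U_i+(1,U_i)\,\Delta_n(V_{ni}).$$
By the fundamental theorem of calculus,
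$$\Psi\big(u+(1,u)\Delta_n(v)\big)=\Psi(u)+A_n(v,u)\,\Delta_n(v),$$
where $A_n$ is the $2\times2$ matrix
$$A_n(v,u)=\int_0^1\Psi'\big(u+\tau(1,u)\Delta_n(v)\big)\,d\tau\;(1,u).$$
Integrate this equality against $\mu_n$. The left side integrates to $0$ by the estimating equations. After multiplying by $\sigma_n$ we obtain
$$J_n\big(\vartheta_n-\vartheta(x)\big)=\sigma_n\,\xi_n+hB_n,\tag{5.1}$$
where
$$\xi_n=\sum_{i=1}^nW_{ni}\Psi(U_i),\qquad J_n=\int A_n\,d\mu_n,\qquad B_n=\int A_n(v,u)\,\frac{\vartheta(x+hv)-\vartheta(x)}{h}\,d\mu_n(v,u).$$

We claim that
$$J_n\to_PJ=\operatorname{diag}(\varphi_0,\kappa_0),\qquad B_n\to_PJD.\tag{5.2}$$
By the subsequence principle it is enough to prove convergence for a fixed outcome as in Section 4, where the coupling (4.1) is available. There $\vartheta_n\to\vartheta(x)$, so $\Delta_n\to0$ uniformly on $\operatorname{supp}K$.

Once $|\Delta_n(v)|\le1/2$, the point $z=u+\tau(1,u)\Delta_n(v)$ satisfies $|z-u|\le(1+|u|)/2$, and hence $1+|u|\le2(1+|z|)$. By (A10), the matrices $A_n$ are therefore uniformly bounded on $\operatorname{supp}K\times\mathbb R$ for large $n$. Moreover, $U^*$ is almost surely a continuity point of $\Psi'$. Consequently
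$$A_n(V_n^*,U_n^*)\to\Psi'(U^*)\,(1,U^*)\quad\text{boundedly and a.s.}$$
The limit has expectation $J$, because its off-diagonal entries $U^*\psi'(U^*)$ and $\chi'(U^*)$ are, almost surely, odd functions of the symmetric variable $U^*$.

By (A12), we also have
$$\frac{\vartheta(x+hV_n^*)-\vartheta(x)}{h}\to\vartheta'(x;V^*)\quad\text{boundedly and a.s.}$$
Indeed, the Lipschitz condition bounds the quotient, and it shows that replacing $V_n^*$ by $V^*$ changes the quotient by $O(|V_n^*-V^*|)$. Bounded convergence and the independence of $U^*$ and $V^*$ now give $J_n\to J$ and $B_n\to J\,E^*\vartheta'(x;V^*)=JD$. This proves (5.2).

It remains to treat the noise term. We have
$$f_n\sqrt{nh^d}\,\xi_n=\sum_{i=1}^n\frac{K(V_{ni})\Psi(U_i)}{\sqrt{nh^d}}.$$
The summands are independent and bounded by $O((nh^d)^{-1/2})$. They are centred, by the equality in (3.1) and $\int\Psi\,dF_0=0$. By (3.1) with $g=K\Psi\Psi^\top$, the covariance matrix of the sum tends to $f(x)\int K^2\cdot\operatorname{diag}(\varphi_2,\kappa_2)$. The off-diagonal entry vanishes because $\psi\chi$ is odd. Lindeberg's theorem and $f_n\to_Pf(x)\int K$ yield
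$$\sqrt{nh^d}\,\xi_n\to_{\mathcal D}\mathcal N\Big(0,\ \frac{\int K^2}{f(x)(\int K)^2}\operatorname{diag}(\varphi_2,\kappa_2)\Big).\tag{5.3}$$

With probability tending to $1$, (5.1) holds and $J_n$ is invertible, by Theorem 1(ii), (5.2) and (A11). On that event,
$$\sqrt{nh^d}\,\big(\vartheta_n-\vartheta(x)\big)=\sigma_nJ_n^{-1}\sqrt{nh^d}\,\xi_n+\sqrt{nh^{d+2}}\,J_n^{-1}B_n.$$
Here $\sigma_n\to_P\sigma(x)$ by Theorem 1(iii), and $\sqrt{nh^{d+2}}\to\beta^{d/2+1}$ by (A13). By (5.2), (5.3) and Slutsky's lemma, the first term converges in law to $\mathcal N(0,\Sigma)$ and the second converges in probability to $\beta^{d/2+1}D$. □
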